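# Generic Identifiability Conditions for Deep Multiplex Network Models Suffice with Two Memberships per Node and Fail with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much community overlap the identifiability conditions of Zhou, Gu and Dunson (2024) can support. Their deep generative model for multiplex networks is stated to be generically identifiable when each membership matrix contains two blocks from a class $\mathcal M_d$ and satisfies a rank condition. We show that this is false once a node may have three memberships. An explicit example with 13 communities and 26 nodes is non-identifiable at almost every parameter, and its posterior under their prior is inconsistent. We prove the statement, at any depth and with at least two top-layer communities, when nodes have at most two memberships. For two-layer models with $d$ communities and at most $S$ memberships, $2\le S\le d$, we also find the smallest rank of the conditional probability matrix that the conditions permit. Its logarithm has order $d^2/\log S$. For sufficiently large $S$, the examples attaining this order fail to identify even the communities, on a set of parameters of positive measure.

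## 1 Introduction

Multiplex network data consist of many graphs on one set of nodes, such as the brain connectomes of a cohort. Zhou et al. (2024) model such data through a hierarchy of overlapping communities. Each individual has a latent graph on the communities, which drives the observed graph on the nodes. The fitted memberships and latent graphs are meant to be interpreted, so they must be identifiable.

Most identifiability results for discrete latent structures rest on the uniqueness of tensor decompositions (Kruskal, 1977; Allman et al., 2009). Sufficient conditions include pure children (Gu and Dunson, 2023) and triangular submatrices (Lee and Gu, 2025b). Pure nodes play a similar role in multilayer mixed membership models (Park and Arroyo, 2026). Purity can often be dropped after excluding a null set of coefficients (Lee and Gu, 2025a; Zhang et al., 2026).

In these generic results, each observed variable has its own coefficients. In the model of Zhou et al. (2024), all children of a latent edge share a single coefficient. To handle this, they introduce a class $\mathcal M_d$ of binary matrices defined by distinct subset sums. They state generic identifiability and almost-everywhere posterior consistency for membership matrices that contain two such blocks and satisfy a rank condition, with no bound on overlap.

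We find the limits of these conditions in terms of $S$, the largest number of memberships of a node.

- **The threshold is $S=2$.** For $S=3$, both statements fail whenever the top layer has at least 13 nodes and the widths at least double. For $S\le2$, generic identifiability holds whenever the top layer has at least two nodes.
- **The guaranteed rank has a sharp order.** A two-layer model with $d$ communities has $2^{\binom d2}$ latent classes. For $2\le S\le d$, the conditions guarantee $2^{cd^2/\log S}$ linearly independent class distributions, and only the constant $c$ can be improved.
- **Large overlap can hide the communities.** For large $S$, two membership matrices satisfying the conditions can share only an $O(1/\sqrt{\log S})$ fraction of their communities and still give the same distribution on a set of parameters of positive measure.

Section 2 recalls the model, and Section 3 states the main results. Section 4 draws consequences for posterior inference, and Section 5 lists open questions. All proofs are in the Supplementary Material.

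**Notations.** We write $[k]=\{1,\dots,k\}$, and logarithms have base two. A *pair* $f=ij$ is an unordered pair of distinct nodes. An *edge* $e=st$ is an unordered pair of distinct communities. The set of pairs within $U$ is $\binom U2$, and the set of pairs joining disjoint sets $U$ and $V$ is $U\times V$. A community is identified with its set of members. A *pure* node has exactly one membership.

## 2 Model and Conditions

### 2.1 Two-layer Model

Let $A\in\{0,1\}^{p\times d}$ record the memberships of $p$ nodes in $d$ communities, and put $m=\binom d2$. Let $\theta=(C,\Gamma)$, where $C\in\mathbb R$ and $\Gamma$ is a symmetric $d\times d$ matrix with positive entries. A latent graph $z\in\{0,1\}^m$ on the communities is drawn from a strictly positive probability vector $\nu$. Given $z$, the observed indicators $x_{ij}$ are independent Bernoulli variables with vector of logits

$$
\eta(z)=b+\sum_e z_e\Gamma_eW_e,\qquad b_{ij}=C+\sum_sA_{is}A_{js}\Gamma_{ss},\qquad W_{ij,st}=A_{is}A_{jt}+A_{it}A_{js}. \tag{1}
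$$

Here $W_e=(W_{f,e})_f$. We call $W_{f,e}$ the *load* of $f$ on $e$, and say that $f$ *loads* $e$ if it is positive.

Let $\phi_z$ be the law of $x$ given $z$, and let $\Lambda(A,\theta)$ be the matrix with columns $\phi_z$. The observed law is $\Lambda(A,\theta)\nu$. For node sets $P,Q$, put $N_{PQ}(x)=\sum_{i\in P,\,j\in Q,\,i\ne j}x_{ij}$, and let $|x|=\sum_{i<j}x_{ij}$. Then

$$
\phi_z(x)\propto\exp\Big\{C|x|+\tfrac12\sum_s\Gamma_{ss}N_{ss}(x)+\sum_{s<t}z_{st}\Gamma_{st}N_{st}(x)\Big\}. \tag{2}
$$

### 2.2 General $(K+1)$-layer Model

The general model has graphs $X_0,\dots,X_K$ on $p_0,\dots,p_K$ nodes, and only $X_K$ is observed. The top graph $X_0$ has law $\nu$. Each $X_k$ is generated from $X_{k-1}$ as above, with parameters $(A_k,\theta_k)$. We write $\mathbf A=(A_1,\dots,A_K)$ and $\Theta=(\nu,\theta_1,\dots,\theta_K)$, and $\mathcal T_0$ for the set of all $\Theta$.

A *block* of $A$ is a set of $d$ distinct nodes $u_1,\dots,u_d$ such that $u_s$ belongs to community $s$. We say that $u_s$ *represents* $s$.

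**Definition 1 (Class $\mathcal M_d$).** A block is an *$\mathcal M_d$-block* if distinct graphs $x$ on its nodes have distinct vectors $(N_{st}(x))_{s<t}$.

Since $N_e(x)=\sum_fx_fW_{f,e}$, this says exactly that the transpose of the block lies in the class $\mathcal M_d$ of Zhou et al. (2024). Their space $\mathcal A_2$ consists of all $\mathbf A$ in which every $A_k$ satisfies the following conditions, with $d=p_{k-1}$.

- **(C1)** There are two disjoint $\mathcal M_d$-blocks.
- **(C2)** The columns are distinct.
- **(C3)** If $c_0+\sum_sc_sA_{is}A_{js}=0$ for all $i\ne j$, then $c_0=c_1=\dots=c_d=0$.

Note that (C3) implies (C2). Let $\mathcal A_2(S)$ be the part of $\mathcal A_2$ in which every node has at most $S$ memberships.

## 3 Theoretical Properties

**Definition 2 (Identifiability).** A parameter $(\mathbf A,\Theta)$ is *identifiable* in a space $\mathcal R$ if every parameter in $\mathcal R$ with the same law of $X_K$ arises from it by relabeling nodes within the latent layers. The model on $\mathcal R$ is *generically identifiable* if, for each $\mathbf A$, this fails only on a Lebesgue null set of $\Theta$.

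The Generic Identifiability theorem of Zhou et al. (2024, Section 3) asserts this property for $\mathcal A_2\times\mathcal T_0$. Our first obstruction is a *switch*: three communities of the form

$$
s=\{u,v\},\qquad t=R\cup\{u\},\qquad t'=R\cup\{v\},\qquad u,v\notin R .
$$

For a switch, $W_{st}$ and $W_{st'}$ are both the indicator of $\{uv\}\cup(\{u,v\}\times R)$. The latent edges $st$ and $st'$ therefore act on the data in the same way. The next example fits a switch inside (C1)–(C3).

**Example 1.** Take 13 communities $\alpha_1,\dots,\alpha_6,\beta_1,\dots,\beta_4,s,t,t'$. Write a node as the formal sum of its communities, omitting terms with nonpositive index. Take two copies of each of the twelve nodes

$$
g_i=\alpha_i+\alpha_{i-1}+\alpha_{i-3}\quad(i\in[6]),\qquad h_j=\beta_j+\beta_{j-1}+\beta_{j-3}\quad(j\in[4]),
$$
$$
r=t+t'+\alpha_6,\qquad r'=t+t'+\beta_4 ,
$$

and one copy each of $u=s+t$ and $v=s+t'$. Then $s,t,t'$ form a switch, where $R$ consists of the four copies of $r$ and $r'$.

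**Theorem 1 (Three Memberships).** *Let $K\ge1$, $p_0\ge13$, and $p_k\ge2p_{k-1}$ for all $k$. There are $\mathbf A\in\mathcal A_2(3)$ and two off-diagonal entries $\Gamma_{1,st},\Gamma_{1,st'}$ of $\Gamma_1$ such that $(\mathbf A,\Theta)$ is non-identifiable, even in $\{\mathbf A\}\times\mathcal T_0$, whenever $\Gamma_{1,st}\ne\Gamma_{1,st'}$.*

No such example exists with less overlap.

**Theorem 2 (Two Memberships).** *Let $K\ge1$, $p_0\ge2$ and $\mathbf A\in\mathcal A_2(2)$. For almost every $\Theta$, the parameter $(\mathbf A,\Theta)$ is identifiable in $\mathcal A_2\times\mathcal T_0$.*

Thus, for the widths in Theorem 1, the model on $\mathcal A_2(S)\times\mathcal T_0$ is generically identifiable **if and only if $S\le2$**. Zhou et al. (2024) recommend $S\le 2$ in practice, so Theorem 2 covers their recommended setting.

The proof of Theorem 2 starts by classifying the sparse $\mathcal M_d$-blocks as triangular or cyclic (Proposition 1). Triangular blocks are handled along the lines of Lee and Gu (2025b). With two cyclic blocks, every pair may have three or more latent parents, and we need a different criterion for linear independence.

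For general $S$, excluding switches does not repair the statement. When $L\ge3$, the following examples have no community of size two, and hence no switch.

**Theorem 3 (Large Overlap).** *There are absolute constants $c,S_0$ with the following property. Let $K=1$, $S_0\le S\le d$ and $2\le L\le S$. There exist $A,A'\in\mathcal A_2(S)$ of the same size, each with $d$ columns and $L$ disjoint $\mathcal M_d$-blocks, such that:*

1. *For every $\theta$, $\ \log\operatorname{rank}\Lambda(A,\theta)\le cd^2/\log S$.*
2. *There is a set $\mathcal J$ containing all but at most $cd^2/\log S$ entries of $\Gamma$ such that, for almost every $\theta$ and every $\nu$, any sufficiently small change of the entries in $\mathcal J$ can be offset exactly by a change of $\nu$.*
3. *The matrices $A$ and $A'$ have at most $cd/\sqrt{\log S}$ columns in common. Yet for almost every $\theta$, there is a nonempty open set of $\nu$ for each of which $\Lambda(A,\theta)\nu=\Lambda(A',\theta')\nu'$ for some $(\nu',\theta')\in\mathcal T_0$.*

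The construction uses coin weighing (Cantor and Mills, 1966; Lindström, 1971), which also underlies graph reconstruction from edge counts (Grebinski and Kucherov, 2000). A small fraction of the communities suffices to enforce Definition 1, leaving the others free to be highly redundant.

Parts 2 and 3 then follow because the class distributions span a space that does not depend on most parameters. A similar mechanism appears in Rasch mixtures (Lindsay et al., 1991). The closest result we know is that of Cui and Xu (2026), who offset small parameter changes by changing an unrestricted continuous latent distribution. Here the latent distribution has finite support, with support points tied together by (1).

The rank bound in Theorem 3 has the best possible order.

**Theorem 4 (Rank Lower Bound).** *Let $d,S\ge2$. If $A$ has an $\mathcal M_d$-block whose nodes have at most $S$ memberships, then for every $\theta$,*

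$$
\log\operatorname{rank}\Lambda(A,\theta)\ \ge\ \frac{1}{11\log S}\binom d2 .
$$

For $S<S_0$, the trivial upper bound $\binom d2$ has order $d^2/\log S$. Hence, uniformly over $2\le S\le d$,

$$
\min_{p}\ \min_{A\in\mathcal A_2(S)}\ \max_\theta\ \log\operatorname{rank}\Lambda(A,\theta)\ \asymp\ \frac{d^2}{\log S}.
$$

This rank is the number of independent linear functionals of $\nu$ that the data identify when $A$ and $\theta$ are known.

Our examples contradict two lemmas in Section B.6 of Zhou et al. (2024). One says that a matching of mixture components must come from a relabeling of communities, which fails for the exchange of $st$ and $st'$. The other says that an $\mathcal M_d$-block has a generically invertible conditional probability matrix, which fails by part 1 of Theorem 3. Its proof applies a strict rearrangement inequality to sequences that can have ties. Our examples do not affect their Strict Identifiability theorem, which assumes two pure nodes per community.

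## 4 Posterior Inference

The prior of Zhou et al. (2024) has independent components. Rows of $A_k$ are uniform among those with 1 to $S$ ones, the off-diagonal entries of $\Gamma_k$ are identically distributed, and $\nu$ is symmetric Dirichlet. Their almost-everywhere consistency theorem applies to this prior conditioned on $\mathcal A_2$, and it fails along with identifiability.

**Corollary 1 (Posterior Inconsistency).** *Use this prior with $S\ge3$, with or without conditioning on $\mathcal A_2$. Let $(\mathbf A,\Theta)$ be as in Theorem 1, with $\Gamma_{1,st}\ne\Gamma_{1,st'}$. For all small $\epsilon>0$, the union of the $L_1$-balls of radius $\epsilon$ around the relabelings of $(\mathbf A,\Theta)$ has posterior mass at most $1/2$, for every sample size and every data set.*

For $S\le2$, they propose checking (C1) on posterior draws. We can describe the blocks to be checked explicitly. Call a block *triangular* if the communities can be ordered so that $u_s$ belongs to no community after $s$. Call it *cyclic* if they can be indexed by $\mathbb Z_d$ so that $u_t$ belongs to exactly $t-1$ and $t$.

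**Proposition 1.** *Let $d\ge3$. A block whose nodes have at most two memberships is an $\mathcal M_d$-block if and only if it is triangular, or it is cyclic and $d$ is even.*

A given sparse block is therefore easy to check. Finding two of them is hard in the worst case.

**Corollary 2.** *For matrices with at most two ones per row, deciding (C1) is NP-complete.*

## 5 Discussion

Three questions remain open. First, our constant $S_0$ is very large, and we do not know the least $S$ at which the membership matrix itself stops being generically identifiable. Second, excluding switches may restore generic identifiability for $S=3$, although it cannot for large $S$. Third, our non-identifiability results use the unrestricted law of the top layer. A structured top-layer distribution might remove some of the ambiguity.

# Supplementary Material

## A Matrices of Class $\mathcal M_d$

### A.1 An Algebraic Reformulation

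Treat the communities as commuting variables whose squares are zero. Identify node $i$ with the sum $a_i$ of its communities. The coefficient of $st$ in $a_ia_j$ is then $W_{ij,st}$.

A *signed sum* is a linear combination with coefficients in $\{0,\pm1\}$. A block is an $\mathcal M_d$-block exactly when no nontrivial signed sum of the products $a_ia_j$, taken over its pairs, vanishes.

In a triangular block with communities numbered in order,

$$
u_su_t\text{ loads }st,\text{ and every other edge }s't'\text{ that it loads has }s'+t'<s+t. \tag{3}
$$

The products are therefore linearly independent, so triangular blocks are $\mathcal M_d$-blocks.

### A.2 Proofs of Proposition 1 and Corollary 2

*Proof of Proposition 1.* Draw an arrow from $s$ to the second community of $u_s$, if there is one. If the arrows form no directed cycle, the block is triangular. Otherwise, take a cycle of length $c\ge2$, with nodes $a_i=s_i+s_{i+1}$ and indices modulo $c$.

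If $c$ is odd, then
$$(a_1-a_2+\dots-a_{c-1})\,a_c=(s_1-s_c)(s_1+s_c)=0 .$$
If $c$ is even and $c<d$, multiply $\sum_i(-1)^ia_i=0$ by a node of the block outside the cycle. In both cases a nontrivial signed sum vanishes. This leaves only $c=d$ even.

Conversely, let $B$ be the $d\times d$ membership matrix of a cyclic block with $d$ even, and let $\omega=((-1)^i)_i$. Then $B\omega=0$, and the column space of $B$ is $\omega^\perp$.

Let $Y$ be the difference of two adjacency matrices with the same counts $(N_{st})_{s<t}$. Then $B^\top YB$ is diagonal and annihilates $\omega$, so it is zero. Thus the quadratic form of $Y$ vanishes on $\omega^\perp$. Evaluate it at the vector with entries $\omega_i$ at $i$, $-\omega_j$ at $j$, and zero elsewhere. Since $Y$ has zero diagonal, this gives $Y_{ij}=0$. ∎

*Proof of Corollary 2.* Proposition 1 places the problem in NP. Deciding whether a cubic graph has a Hamiltonian cycle is NP-complete (Garey et al., 1976). Given a cubic graph, take its vertices as communities. Their number is even. For every two adjacent vertices, create two nodes belonging to exactly those communities.

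There is no pure node, so there is no triangular block. By Proposition 1, (C1) forces a Hamiltonian cycle. Conversely, the two copies of a Hamiltonian cycle give (C1). ∎

## B Identifiability Theory

### B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Start from Example 1. Add $p_0-13$ communities with two pure nodes each, then add pure members of $\alpha_1$ until there are $p_1$ nodes. This defines $A_1$. For $k\ge2$, let $A_k$ have only pure nodes, with at least two in each community. These matrices clearly satisfy (C1)–(C3), so it remains to check $A_1$.

**Condition (C1).** In the first block, one copy each of $g_i,h_j,r,r'$ represents $\alpha_i,\beta_j,t,t'$, respectively. The node $u$ represents $s$, and a pure node represents each added community. The second block uses the other copies, the other pure nodes, and $v$. The two blocks differ only by exchanging the variables $t$ and $t'$, so we check the first.

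Direct substitution gives

$$
\alpha_6=\sum_iw_ig_i,\quad w=(-4,3,-2,1,-1,1),\qquad \beta_4=\sum_jw'_jh_j,\quad w'=(-2,1,-1,1).
$$

First, no nontrivial signed sum of the nodes of the block vanishes. The node $u$ and the added pure nodes each have a variable found in no other node of the block, so they cannot occur. The coefficient of $t$ then forces the sum to be $\varepsilon(r-r')=\varepsilon(\alpha_6-\beta_4)$ plus a signed sum of the linearly independent $g_i,h_j$. Since $|w_1|=4$, we get $\varepsilon=0$, and the sum is trivial.

Now suppose that a signed sum of products vanishes. Take a node with a private variable $\xi$. The terms containing $\xi$ equal $\xi$ times the signed sum of that node's partners. By the previous paragraph, it has no partners. The relation therefore reads

$$
\varepsilon\,rr'+r\lambda+r'\lambda'+\rho=0,
$$

where $\lambda,\lambda'$ are signed sums of the $g_i,h_j$, and $\rho$ is a signed sum of their products. The coefficient of $tt'$ gives $\varepsilon=0$. The terms containing $t$ give $\lambda'=-\lambda$. Hence $(\alpha_6-\beta_4)\lambda+\rho=0$.

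Write $\lambda=\sum_i\lambda_ig_i+\sum_j\mu_jh_j$. The products $g_ih_j$ form a basis for the span of the monomials $\alpha_i\beta_j$. Comparing coefficients in this basis gives

$$
|w_i\mu_j-\lambda_iw'_j|\le1\qquad\text{for all }i,j .
$$

Taking $i=1$ gives $4|\mu_j|\le3$, so every $\mu_j=0$. Taking $j=1$ then gives $2|\lambda_i|\le1$, so $\lambda=0$. Finally $\rho=0$, and its coefficients vanish by (3), because the $g_i,h_j$ form a triangular system.

**Condition (C3).** The pair $g_1h_1$ gives $c_0=0$. Pairing the two copies of $g_1,\dots,g_6,h_1,\dots,h_4$ in turn gives $c_{\alpha_i}=c_{\beta_j}=0$. The two pure nodes of an added community show that its coefficient is zero. The pairs $uv$, $ur$ and $vr$ give $c_s=c_t=c_{t'}=0$.

**Non-identifiability.** Obtain $\Theta'$ from $\Theta$ by exchanging $\Gamma_{1,st}$ with $\Gamma_{1,st'}$, and exchanging the coordinates $z_{st},z_{st'}$ in the argument of $\nu$. Since $W_{st}=W_{st'}$, equation (1) shows that the law of $X_1$ is unchanged. So is the law of $X_K$.

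Every $A_k$ has distinct columns. Working upward from the observed layer, the only relabeling that fixes $\mathbf A$ is therefore the identity. If $\Gamma_{1,st}\ne\Gamma_{1,st'}$, then $\Theta'\ne\Theta$, and $(\mathbf A,\Theta')$ is not a relabeling of $(\mathbf A,\Theta)$. ∎

*Proof of Corollary 1.* Take $\epsilon<\min\{1,|\Gamma_{1,st}-\Gamma_{1,st'}|/2\}$. The balls lie in distinct slices $\{\tilde{\mathbf A}\}\times\mathcal T_0$, one for each relabeling $\tilde{\mathbf A}$ of $\mathbf A$. On each slice, the corresponding exchange preserves the prior and the likelihood, and hence the posterior. It maps the ball onto a disjoint subset of the same slice. The complement of the union thus has at least as much posterior mass as the union. ∎

### B.2 Proof of Theorem 2

We use two lemmas about a single layer with $d\ge2$, proved in Section B.3. The first recovers the mixture components.

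**Lemma 1.** *Let $A$ satisfy (C1), with at most two memberships per node. For almost every $\theta$, the $\phi_z$ are distinct, and every mixture $\sum_z\nu_z\phi_z$ with positive weights has only one representation, up to order, as a mixture of $2^m$ product distributions.*

The second recovers the parameters from the components.

**Lemma 2.** *Let $A,A'\in\{0,1\}^{p\times d}$ satisfy (C1)–(C3), and let $A$ have no switch. Suppose that the columns of $\Lambda(A,\theta)$ are distinct and equal those of $\Lambda(A',\theta')$ up to order. Then $(A',\theta')$ is a relabeling of $(A,\theta)$.*

*Proof of Theorem 2.* No $A_k$ has a switch. Indeed, a switch requires $d\ge3$, and $u,v$ would have to represent $s$ in the two blocks. The representatives of $t$ and $t'$ in either block would then lie in $R$. With at most two memberships they would have identical rows, contrary to Proposition 1.

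Take $\Theta$ such that every $\theta_k$ avoids the null set of Lemma 1. Let $(\mathbf A',\Theta')\in\mathcal A_2\times\mathcal T_0$ give the same law of $X_K$. The law of $X_{K-1}$ is strictly positive, so Lemma 1 matches the components and their weights. By Lemma 2, we can relabel layer $K-1$ so that $(A'_K,\theta'_K)=(A_K,\theta_K)$. The matched weights then show that $X_{K-1}$ has the same law under both parameters.

Relabeling preserves (C1)–(C3), so the argument repeats for layers $K-1,\dots,1$. The last step identifies $\nu$. ∎

### B.3 Proof of Auxiliary Lemmas for Theorem 2

Write $\phi_z|_F$ for the marginal on a set $F$ of pairs, and put $W(F,e)=\sum_{f\in F}W_{f,e}$. We say that $F$ *resolves* a set $E$ of edges if, for almost every $\theta$, these marginals are linearly independent as $(z_e)_{e\in E}$ varies and the other coordinates take any fixed values. We call $F$ *full* if it resolves the set of all edges.

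Like Zhou et al. (2024), we seek a dominant term in a determinant. The following condition ensures that there is one.

**Lemma 3.** *Suppose that $F$ contains disjoint sets $B_1,\dots,B_M$ such that*
$$W(B_i,e_i)>\sum_{j>i}W(B_j,e_i)\qquad\text{for all }i\in[M].$$
*Then $F$ resolves the set of distinct edges $\{e_1,\dots,e_M\}$.*

*Proof.* For $y\in\{0,1\}^M$, keep the row in which $x$ equals $y_j$ on each $B_j$ and zero on the rest of $F$. Put $q_i=\exp\Gamma_{e_i}$. Up to positive row and column factors, the resulting square matrix is

$$
\Psi_{y,z}=\prod_iq_i^{\,z_iH_i(y)},\qquad H_i(y)=\sum_jy_jW(B_j,e_i).
$$

We show by induction on $M$ that $\det\Psi$ is a nonzero polynomial. The case $M=0$ is trivial.

Use Laplace expansion along the columns with $z_1=1$. The term that assigns the row set $Y$ to these columns is $q_1^{\sum_{y\in Y}H_1(y)}$ times a factor free of $q_1$. By hypothesis, every value of $H_1$ on $\{y_1=1\}$ exceeds every value on $\{y_1=0\}$. The largest exponent therefore arises only from $Y=\{y_1=1\}$.

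Up to sign, its coefficient is the product of the determinants of the submatrices $y_1=z_1=0$ and $y_1=z_1=1$. Up to monomial column factors, both are the matrix for $e_2,\dots,e_M$. So this coefficient is nonzero. A nonzero polynomial vanishes only on a null set. ∎

By (3), the pairs within a triangular block are full: list the edges $st$ by decreasing $s+t$, and assign $\{u_su_t\}$ to $st$.

Now let $U,V$ be disjoint cyclic blocks, with $n=d-1\ge3$. Write $U_c$ and $V_c$ for the two members of community $c$ in each block. Choose any community, call it $0$, and choose $v\in V_0$. Let $w$ be the other community of $v$. Let $v^+$ be the other node of $V_w$, and let $w^+$ be the other community of $v^+$.

Number the communities $0,\dots,n$ along $U$, and let $u_t\in U$ be the node belonging to $t-1$ and $t$, modulo $d$. Choose the direction so that

$$
w=1\qquad\text{or}\qquad w^+<w<n. \tag{4}
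$$

If $w$ is adjacent to $0$ along $U$, one direction gives $w=1$. Otherwise $1<w<n$ in both directions, and reversing the direction reverses the order of $w$ and $w^+$. So (4) can always be arranged.

**Lemma 4.** *Under (4), a set of pairs is full if it contains:*

1. *$\binom U2$, the set $V_0\times\{u_2,\dots,u_{n-1}\}$, and the pair $u_1v$;*
2. *either $\{u_1\}\times V_n$ or $V_0\times\{u_n\}$;*
3. *one pair from $U_0\times\{v^+\}$, if $w\ne1$.*

*Proof.* Let $e_t$ be the edge joining $0$ and $t$. List $e_n,\dots,e_1$ first, followed by the other edges $st$ in order of decreasing $s+t$. Assign $\{u_su_t\}$ to each of those other edges, and call these the *base pairs*. Ignoring community $0$, the nodes $u_1,\dots,u_n$ are triangular, so the inequalities of Lemma 3 hold for those edges.

Assign the following disjoint sets to the edges $e_t$.

| Edge | Assigned pairs | Load of its own set | Load of later sets |
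|---|---|---|---|
| $e_n$ | $u_0u_n$ and the two pairs in item 2 | at least 3 | 2 |
| $e_t$, with $1<t<n$ and $t\ne w$ | $(\{u_0\}\cup V_0)\times\{u_t\}$ | 3 | 2 |
| $e_w$, if $w\ne1$ | $(\{u_0\}\cup V_0)\times\{u_w\}$ and the pair in item 3 | 4 | 3 |
| $e_1$ | $u_0u_1$ and $u_1v$ | at least 2 | 1 |

To verify the last column, consider only loads on $e_1,\dots,e_n$.

- The base pairs put load 1 on $e_1$ and on $e_n$, and load 2 on every other $e_t$.
- For $1<t<n$, the pairs in $(\{u_0\}\cup V_0)\times\{u_t\}$ load only $e_t$ and $e_{t-1}$. The pair in item 3 loads only $e_w$ and $e_{w^+}$. By (4), none of these loads an edge listed before its own.
- The pair $u_0u_1$ adds load 1 on $e_n$. If $w\ne1$, the pair $u_1v$ adds load 1 on $e_w$.

Lemma 3 now applies. ∎

*Proof of Lemma 1.* Let $U,V$ be the two blocks. We will choose disjoint full sets $F_1,F_2$. We exclude the finitely many null sets arising from Lemma 3, and the null set on which the off-diagonal entries $\Gamma_e$ are linearly dependent over $\mathbb Q$. Fullness implies that the $\phi_z$ are distinct.

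Let $H\supseteq F_1$ be the complement of $F_2$, and suppose that $\sum_z\nu_z\phi_z=\sum_{j=1}^{2^m}\nu'_j\psi_j$ with product distributions $\psi_j$. Arrange this law as a matrix with rows $x_H$ and columns $x_{F_2}$. It has rank $2^m$, and its column space is spanned by the $\phi_z|_H$. Hence the $\psi_j|_H$ form a basis of the same space.

It suffices to show that each $\psi_j|_H$ equals some $\phi_z|_H$. Linear independence then gives $\nu'_j\psi_j|_{F_2}=\nu_z\phi_z|_{F_2}$, and the representations agree.

Fix $j$ and write $\psi_j|_H=\sum_{z\in\mathcal Z}c_z\phi_z|_H$ with every $c_z\ne0$. We use the following observation.

$(*)$ *If $G\subset H$ and the $\phi_z|_G$, $z\in\mathcal Z$, are linearly independent, then $z_e$ is constant on $\mathcal Z$ for every edge $e$ loaded by a pair $f\in H\setminus G$.*

Indeed, $\psi_j$ is a product, so $\sum_{z\in\mathcal Z}c_z\,\phi_z|_G\otimes(\phi_z|_f-\psi_j|_f)=0$. Thus $\eta_f(z)$ is constant on $\mathcal Z$, and independence over $\mathbb Q$ gives $(*)$.

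We show that every coordinate is constant on $\mathcal Z$, so that $|\mathcal Z|=1$. By Proposition 1, there are three cases.

**Case 1: $d=2$, or both blocks are triangular.** The sets $F_1=\binom U2$ and $F_2=\binom V2$ are full by Lemma 3. The pair $u_sv_t$ lies outside both and loads $st$. Apply $(*)$ with $G=F_1$.

**Case 2: $V$ is triangular and $U$ is cyclic.** The first community in the triangular order has a pure representative in $V$. Index the cycle so that this community is $0$. Then $U'=\{v_0,u_1,\dots,u_{d-1}\}$ is triangular. The sets $F_1=\binom{U'}2$ and $F_2=\binom V2$ are full and disjoint. Any edge can be written as $st$ with $t\ne0$, and then $u_sv_t$ lies outside both sets. Apply $(*)$ with $G=F_1$.

**Case 3: both blocks are cyclic and $d\ge4$.** Number the communities as in (4). By Lemma 4, the set

$$
F_1=\tbinom U2\ \cup\ \big(V_0\times\{u_2,\dots,u_{n-1}\}\big)\ \cup\ \big(\{u_1\}\times V\big)
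$$

is full. Apply Lemma 4 again, with $U$ and $V$ exchanged and community $n$ in the role of $0$. We keep the present numbering, so $U_n=\{u_n,u_0\}$. The set $\binom V2\cup(U_n\times V)$ meets items 1 and 2.

- If a node of $U_n$ has the same memberships as a node of $V_n$, use it in the role of $v$. Item 3 is then void, and we take $F_2=\binom V2\cup(U_n\times V)$.
- Otherwise, use $u_n$ in the role of $v$. Choose $v^*\in V_n$, and let $F_2$ also contain the pair $f^*=v^*u_{n-1}$. In this subcase $V_n\cap V_0=\varnothing$, since no node of $V$ has the memberships of $u_0$.

In both subcases $F_2$ is full and disjoint from $F_1$.

The pairs in $\{u_2,\dots,u_{n-1}\}\times(V\setminus V_0)$, other than $f^*$, lie outside $F_1\cup F_2$. We claim that they load every edge $st$ with $1\le s<t\le n$. Each of the communities $1,\dots,n-1$ has a member among $u_2,\dots,u_{n-1}$. Each of $1,\dots,n$ has a member in $V\setminus V_0$. So we only need to avoid $f^*$ when it is present.

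If $t=n$, use the node of $V_n$ other than $v^*$. If $t<n$, one of $s,t$ does not contain $v^*$, and we take the node of $V\setminus V_0$ from that community. This proves the claim. By $(*)$ with $G=F_1$, only the coordinates $e_1,\dots,e_n$ can vary on $\mathcal Z$.

Now let $G=(\{u_1\}\times\{u_2,\dots,u_n\})\cup(V_0\times\{u_2\})\subset F_1$. In the order $e_n,\dots,e_1$, assign $u_1u_t$ to $e_t$ for $t\ge3$, the set $V_0\times\{u_2\}$ to $e_2$, and $u_1u_2$ to $e_1$. Lemma 3 shows that $G$ resolves these edges. The pairs $u_0u_t$, $2\le t\le n$, lie in $F_1\setminus G$ and together load all of them. A second use of $(*)$ finishes the proof. ∎

*Proof of Lemma 2.* The two sets of logit vectors coincide. Their coordinatewise minima give $b=b'$.

Order the points $\eta(z)-b$ by a linear functional with positive coefficients that separates them. These points are the $2^m$ distinct subset sums of the vectors $\Gamma_eW_e$. The smallest point that is not a subset sum of the vectors already found is the next such vector. Hence

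$$
\{\Gamma_eW_e\}_e=\{\Gamma'_eW'_e\}_e. \tag{5}
$$

We next determine what the direction of $W_{PQ}$ reveals about two distinct communities $P,Q$. By (C1), $|P|,|Q|\ge2$ and $|P\cup Q|\ge4$. The smallest positive entry of $W_{PQ}$ is 1, so its direction determines it. The nodes occurring in its support are those of $P\cup Q$.

Two such nodes have entry 1 exactly when they lie in different parts among $P\cap Q$, $P\setminus Q$ and $Q\setminus P$. So the nonempty parts are determined. If an entry equals 2, it identifies the part $P\cap Q$, and hence $\{P,Q\}$. Otherwise $|P\cap Q|\le1$ and both differences are nonempty. Ambiguity then requires three parts, exactly two of which are singletons. Thus the only distinct pairs of communities giving proportional vectors are

$$
\big\{\{u,v\},\,R\cup\{u\}\big\}\quad\text{and}\quad\big\{\{u,v\},\,R\cup\{v\}\big\},\qquad |R|\ge2,\quad u,v\notin R. \tag{6}
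$$

Call a community *small* if it has two members, and *large* otherwise. By (5) and (6), $A$ and $A'$ have the same small communities, and so equally many large ones. If there are at least two large communities, the edges between them show that these agree too.

Suppose that each matrix has exactly one large community, and that these are $Q\ne Q'$. By (6), every small community equals the symmetric difference of $Q$ and $Q'$. Hence $d=2$, with $Q=R\cup\{u\}$ and $Q'=R\cup\{v\}$. For $i\in R$ we then have $b_{ui}>b_{vi}$ and $b'_{ui}<b'_{vi}$, contradicting $b=b'$.

So $A'=A$ after relabeling. As $A$ has no switch, (6) shows that the $W_e$ are pairwise non-proportional. Then (5) gives $\Gamma'_e=\Gamma_e$ for every edge. Finally, $b=b'$ and (C3) identify $C$ and the diagonal of $\Gamma$. ∎

## C Rank and Non-identifiability under Large Overlap

### C.1 Proof of Theorem 3

Throughout, $S$ is sufficiently large and implied constants are absolute. Put

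$$
\ell=\big\lfloor\tfrac12\sqrt{\log S}\big\rfloor,\qquad r=\lceil\log(2S/\ell)\rceil,\qquad h=\lceil\sqrt S\rceil,\qquad q=5h,\qquad\kappa=\lceil5\log S\rceil .
$$

Then $2S/\ell\le2^r<4S/\ell$ and $r\ge2\ell^2$. We need a variant of the Möbius function construction of Lindström (1971). It and the other lemmas of this subsection are proved in Section C.2.

**Lemma 5.** *Let $\beta\in\{2,2^\ell\}$, and take a set of at most $S$ nodes, of which $2^r$ are designated. There are $2^r$ subsets having the designated nodes as distinct representatives, and an ordered partition of the nodes into groups of size at most $\ell$, with the following property. For each group, some linear combination of the indicators of the subsets takes the values $1,\beta,\beta^2,\dots$ on that group and vanishes on all later groups.*

**Construction.** Split $d$ *base nodes* into $\lceil d/S\rceil$ modules of nearly equal size, between $S/3$ and $S$. Each module will have as many communities as base nodes.

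In each module, apply Lemma 5 twice with disjoint sets of designated nodes. The choice $\beta=2$ gives the *left* communities, and $\beta=2^\ell$ gives the *right* communities. Let $\mathcal W$ be the set of all these *weighing communities*. Then $|\mathcal W|=O(d/\sqrt{\log S})$.

Give the undesignated nodes of each module distinct labels $(a,j)\in\mathbb Z_q\times\{0,1,\dots\}$, using smaller $j$ first. All labels with $j\le5\kappa$ are used, and none with $j>h$ is. A node labeled $(a,j)$ has *color* $a$, and $P_a$ denotes that color class within the module. The node represents a *colored community*, defined as follows.

- In $A$, the community is $P_a\cup P_{a+j}$.
- In $A'$, it is $P_a\cup P_{a+j}$ if $j\le5\kappa$, and $P_a\cup P_{a+j+h}$ otherwise.

Finally, replace each base node by $L$ copies with the same memberships and color. Add two uncolored pure nodes to every weighing community. Memberships stay within one module, so every node has at most $S$ of them.

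Every color class is nonempty and $2h<q/2$. So the sets $P_a\cup P_{a+j}$ with $0\le j\le2h$ are distinct. The columns shared by $A$ and $A'$ are therefore the weighing communities and those with $j\le5\kappa$. There are $O(d/\sqrt{\log S})$ of them.

**Verification of the conditions.** Each of the $L$ copies of the base nodes is a block. Let $Y$ be the difference of two adjacency matrices on this block with the same counts. Then $\mathbf 1_P^\top Y\mathbf 1_Q=0$ for every left community $P$ and right community $Q$.

Concatenate the left partitions of all modules, and likewise the right partitions. Suppose that $Y\ne0$. Choose a left group and a right group on whose product $Y$ is nonzero, with the smallest sum of positions. Let $\lambda,\mu$ be their linear combinations from Lemma 5, and number the nodes of each group from zero. By minimality,

$$
0=\lambda^\top Y\mu=\sum_{i,j}Y_{ij}\,2^{\,i+\ell j},\qquad 0\le i,j<\ell .
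$$

A nontrivial signed sum of distinct powers of two is nonzero. This contradiction shows that all $L$ blocks are $\mathcal M_d$-blocks, in both $A$ and $A'$.

For (C3), the added pure nodes give $c_0=0$ and $c_s=0$ for $s\in\mathcal W$. Two nodes of different colors share at most one colored community, so the coefficients of the two-color communities vanish. Two nodes of the same color then show that the remaining coefficients vanish. Thus $A,A'\in\mathcal A_2(S)$.

**Part 1.** Let $\mathbf n(x)$ list the counts $N_{PQ}(x)$ in which $P$ is a color class and $Q$ is a color class or a weighing community. We allow $Q=P$ and classes from different modules, and we list each unordered choice once. Each set involved has at most $S^2+2$ nodes, so each count is an integer in $[0,2^{\kappa-1})$.

Let $\mathcal F$ be the space of functions of $x$ that depend only on $\mathbf n(x)$. There are $O(d/\sqrt S)$ color classes, so $\log\dim\mathcal F=O(\kappa d^2/\sqrt S)$. Let $\mathcal V$ be the span of the functions

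$$
g(x)\exp\Big\{C|x|+\tfrac12\sum_{s\in\mathcal W}\Gamma_{ss}N_{ss}(x)+\sum_{s<t,\ s,t\in\mathcal W}z_{st}\Gamma_{st}N_{st}(x)\Big\},\qquad g\in\mathcal F,\quad z_{st}\in\{0,1\}.
$$

If $s$ is a colored community, then every $N_{st}$, including $N_{ss}$, is a linear function of $\mathbf n$. By (2), $\mathcal V$ contains all columns of $\Lambda(A,\theta)$ and of $\Lambda(A',\theta)$. This remains true, with the same $\mathcal V$, when the entries of $\Gamma$ having a colored index are replaced by arbitrary real numbers. Part 1 follows from

$$
\log\dim\mathcal V\le|\mathcal W|^2+\log\dim\mathcal F=O(d^2/\log S).
$$

For the remaining parts, we need the columns to fill this space.

**Lemma 6.** *There is a set $E_0$ of edges such that, for almost every $(\Gamma_e)_{e\in E_0}$, the functions $\exp\sum_{e\in E_0}z_e\Gamma_eN_e$, $z\in\{0,1\}^{E_0}$, span $\mathcal F$. Each edge of $E_0$ joins two shared communities, at least one of which is a two-color community.*

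Let $\mathcal Z_0$ be the set of $z$ supported on $E_0$ and the edges within $\mathcal W$. The diagonal terms of the colored communities in (2) contribute a positive factor belonging to $\mathcal F$. Multiplication by this factor maps $\mathcal F$ onto itself. Hence Lemma 6 gives

$$
\operatorname{span}\{\phi_z:z\in\mathcal Z_0\}=\mathcal V\qquad\text{for almost every }\theta. \tag{7}
$$

Fix such a $\theta$.

**Lemma 7.** *Let $\Lambda_\tau$ depend continuously on $\tau$, with columns that are probability vectors in $\mathcal V$. Suppose that the columns of $\Lambda_{\tau_0}$ span $\mathcal V$, and let $\nu_0$ be a positive probability vector. If $\tau$ is close enough to $\tau_0$, every probability vector in $\mathcal V$ close enough to $\Lambda_{\tau_0}\nu_0$ equals $\Lambda_\tau\nu'$ for a positive probability vector $\nu'$.*

**Part 2.** Let $\mathcal J$ consist of the entries of $\Gamma$ with a colored index. It omits at most $|\mathcal W|^2=O(d^2/\log S)$ entries, and changing entries in $\mathcal J$ leaves $\mathcal V$ fixed. Apply (7) and Lemma 7, with $\tau$ equal to these entries and $\nu_0=\nu$.

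**Part 3.** An unshared community $t$ of $A$ is the union of two color classes $P,Q$. Both classes are shared communities, and

$$
\tfrac12N_{tt}=\tfrac12N_{PP}+\tfrac12N_{QQ}+N_{PQ}. \tag{8}
$$

Define a parameter $\theta'_\epsilon$ for $A'$ by modifying $\theta$ in two ways.

- For every such $t=P\cup Q$, add $\Gamma_{tt}$ to both $\Gamma_{PP}$ and $\Gamma_{QQ}$, and replace $\Gamma_{PQ}$ by $\Gamma_{tt}$.
- Set the diagonal entries of the unshared communities of $A'$ to $\epsilon$.

This is a valid parameter for $\epsilon>0$, and (2) also defines $\Lambda(A',\theta'_\epsilon)$ at $\epsilon=0$.

Let $z^*$ indicate the edges $PQ$ just used. None of them lies in $E_0$ or within $\mathcal W$. By (2) and (8), for every $z\in\mathcal Z_0$, column $z+z^*$ of $\Lambda(A',\theta'_0)$ equals column $z$ of $\Lambda(A,\theta)$. These common columns span $\mathcal V$ by (7).

Let $\mu$ be their average. In either matrix, give every other column a small positive weight, and compensate by slightly changing the weights of the common columns. This yields positive vectors $\nu_0,\nu'_0$ with

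$$
\mu=\Lambda(A,\theta)\nu_0=\Lambda(A',\theta'_0)\nu'_0 .
$$

Both vectors sum to one, because every column does. Apply Lemma 7 to $\Lambda(A',\theta'_\epsilon)$ at $\epsilon=0$. For small $\epsilon>0$ and every $\nu$ near $\nu_0$, it gives a positive $\nu'$ with $\Lambda(A,\theta)\nu=\Lambda(A',\theta'_\epsilon)\nu'$. ∎

### C.2 Proof of Auxiliary Lemmas for Theorem 3

*Proof of Lemma 5.* Index the groups by the subsets $I\subseteq[r]$, in order of decreasing $|I|$. Put one designated node in each group. Distribute the other nodes among the groups with $|I|\ge r/2$, keeping group sizes at most $\ell$. This is possible because $2^{r-1}\ell\ge S$.

Give the nodes of each group the weights $1,\beta,\beta^2,\dots$. In a group with more than one node, all weights are at most $2^{\ell(\ell-1)}\le2^{|I|-1}$. For a node $i$ of weight $w$ in group $I(i)$, we can therefore choose a family $\mathcal D_i$ of exactly $w$ sets $J\subseteq I(i)$ with $|I(i)\setminus J|$ even, including $I(i)$ itself.

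For $J\subseteq[r]$, define $T_J=\{i:J\cap I(i)\in\mathcal D_i\}$. The designated node of group $J$ lies in $T_J$. Put

$$
\lambda_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\mathbf 1_{T_J}.
$$

At a node of group $I$, this equals its weight. If node $i$ lies in a later group, choose an element of $I\setminus I(i)$. Adding or removing this element from $J$ cancels the terms in pairs, so $\lambda_I(i)=0$. ∎

*Proof of Lemma 6.* For a color class $P=P_a$ and $i\in[\kappa]$, let $\Delta_{P,i}$ consist of the three shared communities in its module with labels

$$
(a,\ \kappa+i),\qquad(a+\kappa+i,\ 2\kappa+i),\qquad(a,\ 3\kappa+2i).
$$

The second coordinates lie in the disjoint ranges $(\kappa,2\kappa]$, $(2\kappa,3\kappa]$ and $(3\kappa,5\kappa]$. A label therefore determines $a$ and $i$, and different triples have no community in common. The three communities are the pairwise unions of three color classes, one of which is $P$. Their indicators, with coefficients $\frac12,-\frac12,\frac12$, sum to $\mathbf 1_P$.

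For each coordinate $N_{PQ}$ of $\mathbf n$ and each $i\in[\kappa-1]$, define a set of edges $E_{P,Q,i}$. It joins $\Delta_{P,i}$ to $\Delta_{Q,\kappa}$ if $Q$ is a color class, and to $Q$ if $Q\in\mathcal W$. These sets are disjoint. Let $E_0$ be their union.

The counts are bilinear in the indicators. So there are real numbers $\Gamma_e$, not necessarily positive, such that

$$
\sum_{e\in E_{P,Q,i}}\Gamma_eN_e=2^{i-1}N_{PQ}\qquad\text{for all }P,Q,i .
$$

Taking $z$ constant on each $E_{P,Q,i}$ produces every function $\exp\sum k_{PQ}N_{PQ}$ with integers $0\le k_{PQ}<2^{\kappa-1}$. On the integer grid with coordinates in $[0,2^{\kappa-1})$, these functions form a Kronecker product of invertible Vandermonde matrices. Hence they span $\mathcal F$.

Thus some minor of order $\dim\mathcal F$ is nonzero at this real choice of coefficients. The minor is a real analytic function of $(\Gamma_e)_{e\in E_0}$, so it is nonzero almost everywhere, in particular for almost every positive choice. All the functions lie in $\mathcal F$, so they span it there. ∎

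*Proof of Lemma 7.* Choose columns of $\Lambda_{\tau_0}$ that form a basis of $\mathcal V$. The corresponding columns of $\Lambda_\tau$ remain a basis near $\tau_0$. Keep the other weights as in $\nu_0$, and solve for the weights of the basis columns. The solution depends continuously on $\tau$ and on the target, so it remains positive. The weights sum to one because the columns and the target do. ∎

### C.3 Proof of Theorem 4

We use standard monomials, as in algebraic proofs of shattering bounds (Anstee et al., 2002). Restrict to the $2^m$ graphs $x$ supported on the $\mathcal M_d$-block, and put $y_e(x)=\exp\{\Gamma_eN_e(x)\}$. By Definition 1 and $\Gamma_e>0$, the points $y(x)\in\mathbb R^m$ are distinct.

Let $R_e$ be the total load on $e$ of the pairs in the block. Then $y_e$ takes at most $R_e+1$ values. Each pair has total load at most $S^2$, so $\sum_eR_e\le S^2m$.

Order the monomials in $y$ by degree and then lexicographically. Call a monomial *standard* if, as a function on these points, it is not a linear combination of smaller monomials. Three facts follow from the definition.

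- The standard monomials form a basis of the functions on the points, so there are $2^m$ of them.
- Every divisor of a standard monomial is standard, because a relation for the divisor could be multiplied by the quotient.
- A standard monomial has degree at most $R_e$ in $y_e$, because $y_e$ satisfies a monic polynomial equation of degree $R_e+1$ on the points.

Let $n$ be the largest number of distinct variables in a standard monomial, and put $\tau=1/(2S^2)$. Give a monomial with $j$ distinct variables the weight $\tau^j$. Summing the weights of the standard monomials gives

$$
2^m\tau^n\le\prod_e(1+\tau R_e)\le\exp(m/2).
$$

Since $1-1/(2\ln2)>0.278$ and $\log(2S^2)\le3\log S$, we obtain $n\ge m/(11\log S)$.

Take a standard monomial with $n$ distinct variables. Its $2^n$ squarefree divisors are standard, and hence linearly independent. By (2), up to positive row and column factors, they are $2^n$ columns of $\Lambda(A,\theta)$ restricted to the chosen rows. Therefore $\operatorname{rank}\Lambda(A,\theta)\ge2^n$. ∎
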